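# Block bootstrap for differentially private stochastic gradient descent: sharp conditions and validity without a Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplier block bootstrap of Dette and Graw quantifies the uncertainty of averaged stochastic gradient descent (SGD) from the iterates alone, so it costs no additional privacy. Its validity was proved for a nonsingular Hessian, noise with four moments and bounded multipliers. We determine when it works. For a nonsingular Hessian, second-moment conditions suffice, and the bootstrap is consistent if and only if the block length $l$ satisfies $l\eta_n\to\infty$ and $l/n\to0$, where $\eta_n$ is the learning rate. We then allow the Hessian to vanish or not to exist, assuming that the gradient is locally homogeneous of an unknown degree. Here some block length makes the bootstrap consistent if and only if a limiting diffusion has stationary mean zero, and we identify the critical order of the block length. If the mean is not zero, coverage tends to zero. We construct a corrected estimator and block bootstrap that are valid in both cases and again use only the iterates. The results give asymptotically exact private confidence intervals for quantiles and regression quantiles when the density vanishes or jumps.

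## 1 Introduction

Under local differential privacy (LDP), every individual randomizes their contribution before releasing it. SGD suits this model because it needs only one randomized gradient from each individual. Confidence intervals are harder to obtain, since any further query uses part of the privacy budget. This affects plug-in estimates of the Hessian and also the online bootstrap of Fang et al. (2018).

Several methods avoid further queries. Chen et al. (2020) estimate the limiting covariance of Polyak and Juditsky (1992) by batch means. For the learning rate $\eta_i=ci^{-\gamma}$, Singh et al. (2023) prove consistency for equal batches of length $n^\gamma\ll l\ll n$ under strong convexity and four moments. Wei et al. (2026) obtain a faster rate under eight moments. They also show, in a Gaussian mean model, that batches of length $O(i^\gamma)$ leave a bias in their estimator. Lower bounds for covariance estimation are given by Belomestny et al. (2026), and Samsonov et al. (2025) study a block bootstrap for linear recursions with Markovian noise.

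In the private setting, Liu et al. (2023) and Liu and Hu (2026) use self-normalization for quantiles and quantile regression. Dette and Graw (2024, Theorem 3.2) prove the consistency of a multiplier block bootstrap for general losses. Their theorem is our starting point.

These results rest on a linear approximation of the gradient by an invertible matrix. The nonsmooth theory of Davis et al. (2023) needs such an approximation along a manifold. For a quantile, the approximation fails if the density vanishes or jumps at the target. The usual M-estimator then has a non-Gaussian limit, and the ordinary bootstrap is inconsistent (Knight, 1998; El Bantli, 2004).

For stochastic approximation in such problems, non-Gaussian limits of single iterates are known; see Kersting (1978) and, for constant learning rates, Chen et al. (2022) and Zhang et al. (2026). Zhang et al. (2024) find a bias of order $\sqrt\eta$ in nonsmooth recursions with a constant learning rate, and reduce it by Richardson–Romberg extrapolation with this known exponent. These works do not provide a bootstrap.

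**Our contribution:** We strengthen the theorem of Dette and Graw in three ways.

1. In their setting we remove the additional assumptions made for the bootstrap (their Assumption A.2) and the boundedness of the multipliers. We also prove that their conditions on the block length are necessary (Theorem 3.2(c)).
2. We extend the theorem to gradients that are locally homogeneous of any degree $a\ge1$, for noise with all moments. The unchanged algorithm adapts to the unknown rate of convergence exactly when a centering condition holds. The critical block length is of order $\eta_n^{-2a/(a+1)}$ (Theorem 3.2(a),(b)).
3. We remove the centering condition by a correction that needs neither the degree nor the shape of the gradient (Theorem 3.3).

The proofs regard the rescaled iterates as a perturbed Euler scheme with decreasing steps. Analysing such schemes through the generator of the diffusion is an idea of Lamberton and Pagès (2002). For the use of the Poisson equation as a corrector, see Pardoux and Veretennikov (2001).

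**Notations:** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $I$ is the identity matrix. We write $\pi(\varphi)=\int\varphi\,d\pi$. Probability and expectation given $\theta_1,\dots,\theta_n$ are denoted by $\mathbb P^\star$ and $\mathbb E^\star$. Inequalities between vectors are coordinatewise.

## 2 Preliminaries and Background

**LDP-SGD.** Let $\theta_\star\in\mathbb R^d$ minimize a loss with gradient $R$. Given a noisy gradient $g$ and an unbiased $\epsilon$-LDP mechanism $\mathcal A$, the iterates and their average are

$$
\theta_i=\theta_{i-1}-\eta_i\mathcal A(g(X_i,\theta_{i-1}))=\theta_{i-1}-\eta_i\big(R(\theta_{i-1})+\xi_i\big),\qquad \bar\theta=\frac1n\sum_{i=1}^n\theta_i. \tag{1}
$$

The martingale difference $\xi_i$ contains both the sampling error and the privacy noise. All procedures below are post-processing of (1), so they remain $\epsilon$-LDP. The results also apply to non-private SGD.

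**Block bootstrap.** Let $l=l(n)\in\{1,\dots,n\}$, $m=\lfloor n/l\rfloor$ and $\mathcal B_j=\{(j-1)l+1,\dots,jl\}$. Let $\epsilon_1,\epsilon_2,\dots$ be i.i.d. with mean $0$ and variance $1$, and independent of the iterates. The statistic of Dette and Graw is

$$
\bar\theta^\star=\frac1{ml}\sum_{j=1}^m\epsilon_j\sum_{i\in\mathcal B_j}(\theta_i-\bar\theta). \tag{2}
$$

We call it *consistent* if

$$
\sup_{x\in\mathbb R^d}\big|\mathbb P^\star(\bar\theta^\star\le x)-\mathbb P(\bar\theta-\theta_\star\le x)\big|\xrightarrow{\mathbb P}0 .
$$

**Locally homogeneous gradients.** We assume that, for some $a\ge1$ and $\lambda\in(0,1]$,

$$
R(\theta_\star+x)=H(x)+O(\|x\|^{a+\lambda})\quad(x\to0),\qquad H(tx)=t^aH(x)\quad(t\ge0). \tag{3}
$$

A nonsingular Hessian $G$ corresponds to $H(x)=Gx$. If $a>1$, the Hessian vanishes. If $a=1$ and $H$ is not linear, it does not exist.

The precise conditions are in Assumption A.1. It has a linear case (L), with second-moment conditions on the noise, and a general case (N), with all moments. Bounded gradients privatized by randomized response or Laplace noise have all moments.

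The learning rate is $\eta_i=ci^{-\gamma}(1+\log i)^{-\omega}$. For the usual choice $\omega=0$, Assumption A.1 requires

$$
\frac{a+1}{2(a+\lambda)}<\gamma<\frac{a+1}{2a}. \tag{4}
$$

For $a=\lambda=1$ this is $1/2<\gamma<1$. Define

$$
\sigma_i=\eta_i^{1/(a+1)},\qquad h_i=\sigma_i^{2a},\qquad r_n=\frac{\sigma_n}{\sqrt{nh_n}},\qquad \kappa=\frac{\gamma}{a+1}.
$$

The rescaled iterate $(\theta_i-\theta_\star)/\sigma_i$ moves approximately by an Euler step of length $h_i$ for the diffusion

$$
d\mathsf Y_t=-H(\mathsf Y_t)\,dt+S^{1/2}d\mathsf W_t,\qquad \mathcal Lf=-\nabla f\,H+\tfrac12\operatorname{tr}(S\nabla^2f). \tag{5}
$$

Here $S$ is the limiting covariance of $\xi_i$, $\nabla f$ is the Jacobian, and $\mathcal L$ acts coordinatewise. Let $\pi$ be the invariant law of (5) and $\mu$ its mean. If $H$ is odd, and in particular if it is linear, then $\mu=0$.

## 3 Multiplier Block Bootstrap without a Hessian

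As a preparation, we identify the distribution that the bootstrap has to reproduce.

**Theorem 3.1.** *Under Assumption A.1,*

$$
r_n^{-1}\Big(\bar\theta-\theta_\star-\frac\mu n\sum_{i=1}^n\sigma_i\Big)\xrightarrow{d}N(0,\Sigma),\qquad 
\Sigma=\frac{\pi(\nabla f\,S\,\nabla f^T)}{1+2\kappa(a-1)},
$$

*where $f$ is the solution of $\mathcal Lf(y)=-(y-\mu)$ given in Lemma B.1. The matrix $\Sigma$ is positive definite.*

In case (L) we have $r_n=n^{-1/2}$ and $\Sigma=G^{-1}SG^{-1}$, which is the theorem of Polyak and Juditsky. Our main result says when (2) reproduces the distribution of $\bar\theta-\theta_\star$.

**Theorem 3.2.** *Let Assumption A.1 hold.*

*(a) If $\mu=0$ and*

$$
lh_n\to\infty,\qquad l/n\to0, \tag{6}
$$

*then, conditionally on the iterates, $r_n^{-1}\bar\theta^\star\xrightarrow{d}N(0,\Sigma)$ in probability. In particular, the bootstrap is consistent.*

*(b) If the bootstrap is consistent, then $\mu=0$, $l/n\to0$ and $\liminf_n lh_n>0$.*

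*(c) In case (L), the bootstrap is consistent if and only if $l\eta_n\to\infty$ and $l/n\to0$.*

**Remark 3.1.**

(a) For $a=1$ and $\omega=0$, condition (6) is equivalent to the conditions $m\to\infty$ and $m^\gamma l^{\gamma-1}\to0$ of Dette and Graw. Remark A.1 compares the remaining assumptions.

(b) For $\mu=0$, $\omega=0$ and $l=\lfloor n^\beta\rfloor$ with $0<\beta<1$, the bootstrap is consistent if $\beta>2a\gamma/(a+1)$ and inconsistent if $\beta<2a\gamma/(a+1)$. The choice $l=\lfloor n/\log n\rfloor$ works for every $a$ satisfying (4).

(c) Fix a coordinate and $\alpha\in(0,1/2)$, and let $q_\alpha$ be the conditional $\alpha$-quantile of that coordinate of $\bar\theta^\star$. Under the conditions of part (a), the interval

$$
[\bar\theta+q_\alpha,\ \bar\theta+q_{1-\alpha}] \tag{7}
$$

has limiting coverage $1-2\alpha$. If that coordinate of $\mu$ is not zero and $l/n\to0$, its coverage tends to zero (see Section B.2).

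When $\mu\ne0$, the bias is of order $\sigma_n\gg r_n$. Ordinary Richardson–Romberg extrapolation would require the unknown exponent $a$. However, the spread of the iterates decays at the same rate as their bias, and the spread is observable. We therefore compute the mean and the spread on two segments of the path, and extrapolate the mean linearly to spread zero. The bootstrap must then account for the error in the spreads and remove the trend from the blocks.

**Algorithm 1 (Corrected block bootstrap).** Input: $\theta_1,\dots,\theta_n$ and $l$.

1. Let $J_1=\{i:n/4<i\le n/2\}$ and $J_2=\{i:n/2<i\le n\}$. For $s=1,2$ compute
$$
\bar\theta_{(s)}=\frac1{|J_s|}\sum_{i\in J_s}\theta_i,\qquad v_s=\Big(\frac1{|J_s|}\sum_{i\in J_s}\|\theta_i-\bar\theta_{(s)}\|^2\Big)^{1/2}.
$$
2. With $w_1=-v_2/(v_1-v_2)$ and $w_2=v_1/(v_1-v_2)$, set
$$
\hat\theta=w_1\bar\theta_{(1)}+w_2\bar\theta_{(2)},\qquad b=\frac{\bar\theta_{(1)}-\bar\theta_{(2)}}{v_1-v_2}.
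$$
3. With $\hat\kappa=\log_2(v_1/v_2)$, $u_i=(i/n)^{-\hat\kappa}$ and $x_i=\theta_i-\hat\theta$, set
$$
\hat\mu=\frac{\sum_{J_2}x_i}{\sum_{J_2}u_i},\qquad \hat\nu=\frac{\sum_{J_2}\|x_i\|^2}{\sum_{J_2}u_i^2},\qquad \hat z_i=x_i-\hat\mu u_i,\qquad \hat z_i'=\|x_i\|^2-\hat\nu u_i^2 .
$$
4. Set $\psi_i=0$ for $i\le n/4$, and for $i\in J_s$ set
$$
\psi_i=\frac{w_s}{|J_s|}\Big\{(I+bb^T)\hat z_i-\frac{b}{2v_s}\hat z_i'\Big\}.
$$
5. Output $\hat\theta$ and replicates of $\hat\theta^\star=\sum_{j=1}^m\epsilon_j\sum_{i\in\mathcal B_j}\psi_i$.

The output may be defined arbitrarily if $v_1=v_2$ or $v_1v_2=0$. Under the conditions below, this event has probability tending to zero.

**Theorem 3.3.** *Let Assumption A.1 hold in case (N) with $\omega=0$, and let $l$ satisfy (6). Whatever the value of $\mu$, there is a positive definite matrix $\Sigma'$ such that*

$$
r_n^{-1}(\hat\theta-\theta_\star)\xrightarrow{d}N(0,\Sigma'),
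$$

*and, conditionally on the iterates, $r_n^{-1}\hat\theta^\star\xrightarrow{d}N(0,\Sigma')$ in probability. Moreover, $b=b_0+O_{\mathbb P}((nh_n)^{-1/2})$, where $b_0$ is a positive multiple of $\mu$.*

**Remark 3.2.**

(a) The correction preserves the rate $r_n$ but can inflate the variance by a large constant. This cost can be avoided when $\mu=0$: report $(\bar\theta,\bar\theta^\star)$ if $\|b\|\le1/\log n$, and $(\hat\theta,\hat\theta^\star)$ otherwise. Since $nh_n$ grows polynomially, this rule selects, with probability tending to one, the first pair if $\mu=0$ and the second if $\mu\ne0$. It is therefore valid in both cases.

(b) All limits are for a fixed problem, and no uniformity is claimed. Model (3) has the same degree in all directions, so it excludes Hessians of intermediate rank. Outside case (L), Theorem 3.2 does not decide the boundary case $l\asymp1/h_n$.

## 4 Examples

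We consider the two models of Dette and Graw without assuming a positive density at the quantile. Throughout, $\theta_0$ is deterministic, and the learning rate satisfies Assumption A.1(3) and $\sum_i\eta_i^2<\infty$.

**Quantiles.** Let $X_i$ be i.i.d. with distribution function $F$, and let $\tau\in(0,1)$. Suppose that

$$
F(\theta_\star+x)-\tau=H_0(x)+O(|x|^{a+\lambda}),\qquad H_0(x)=c_+\max(x,0)^a-c_-\max(-x,0)^a, \tag{8}
$$

with $c_\pm>0$. Privatize $g(X,\theta)=\mathbb 1\{X\le\theta\}-\tau$ by debiased randomized response. Then $R=F-\tau$, the noise is bounded, and its conditional variance is

$$
F(\theta_{i-1})\big(1-F(\theta_{i-1})\big)+\frac{e^\epsilon}{(e^\epsilon-1)^2}=S+O(|\theta_{i-1}-\theta_\star|^a).
$$

With $\Delta_i=\theta_i-\theta_\star$ we have

$$
\mathbb E[\|\Delta_i\|^2\mid\mathcal F_{i-1}]\le\|\Delta_{i-1}\|^2-2\eta_i\Delta_{i-1}^TR(\theta_{i-1})+C\eta_i^2. \tag{9}
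$$

The function $x^TR(\theta_\star+x)$ is bounded away from zero outside every neighbourhood of $0$. Hence the theorem of Robbins and Siegmund (1971) gives $\theta_i\to\theta_\star$ almost surely. Thus case (N) applies if $\lambda<a$, and case (L) applies if $H_0$ is linear. If $a=\lambda=1$ and $\omega=0$, case (N) applies after a small decrease of $\lambda$.

The density of $\pi$ is proportional to $\exp\{-2S^{-1}\int_0^yH_0\}$. So $\mu$ is a positive multiple of $c_+^{-2/(a+1)}-c_-^{-2/(a+1)}$, and $\mu=0$ if and only if $c_+=c_-$.

In particular, if the density jumps between two positive values at the quantile, the coverage of (7) tends to zero. Algorithm 1 then gives asymptotically exact intervals with length of order $n^{-1/2}$. For $\lambda=1$, the value $\gamma=0.51$ used by Dette and Graw satisfies (4) for all $1\le a<50$. For smooth distributions, a single tuning covers every degree.

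**Corollary 4.1.** *Let $\eta_i=ci^{-1/2}(1+\log i)^{-1}$ and $l=\lfloor n/\log n\rfloor$. Suppose that $F$ is infinitely differentiable near its $\tau$-quantile and that some derivative of positive order does not vanish there. Then (7) has limiting coverage $1-2\alpha$. This applies to every quantile of every real analytic distribution function.*

*Proof.* Since $F$ is monotone, its first nonvanishing derivative has odd order $a$ and is positive. So (8) holds with $\lambda=1$ and $c_+=c_-$. Case (L) applies if $a=1$, and case (N) otherwise. Finally, $nh_n\sigma_n^2=n\eta_n^2\to0$, and $nh_n$ equals $n^{1/(a+1)}$ up to logarithmic factors. Apply Theorem 3.2(a). ∎

**Quantile regression.** Let $y=X^T\theta_\star+\varepsilon$, where $X$ is bounded and $\mathbb E[XX^T]$ is positive definite. Let $\varepsilon$ be independent of $X$, with a distribution function $F$ that has the expansion (8) at $0$. Privatize $(\mathbb 1\{y\le X^T\theta\}-\tau)X$ by adding Laplace noise with covariance $S_{LDP}$. Then

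$$
R(\theta_\star+x)=\mathbb E[X(F(X^Tx)-\tau)],\qquad H(x)=\mathbb E[XH_0(X^Tx)],\qquad S=\tau(1-\tau)\mathbb E[XX^T]+S_{LDP}.
$$

The conditional noise covariance is $S+O(\|\Delta_{i-1}\|^a)$, and all conditional moments are bounded. Since $x^TR(\theta_\star+x)$ is nondecreasing along rays, (9) again gives almost sure convergence. So Assumption A.1 holds as before. If $c_+=c_-$, then $H$ is odd and Theorem 3.2(a) applies. For $\omega=0$, Theorem 3.3 applies to all $c_\pm>0$.

## References

- Belomestny, D., Naumov, A. and Samsonov, S. (2026). Lower bounds on inference complexity for Polyak–Ruppert averaged stochastic gradient descent. arXiv:2611.01155.
- Chen, X., Lee, J. D., Tong, X. T. and Zhang, Y. (2020). Statistical inference for model parameters in stochastic gradient descent. *Ann. Statist.* 48, 251–273.
- Chen, Z., Mou, S. and Maguluri, S. T. (2022). Stationary behavior of constant stepsize SGD type algorithms: an asymptotic characterization. *Proc. ACM Meas. Anal. Comput. Syst.* 6.
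- Davis, D., Drusvyatskiy, D. and Jiang, L. (2023). Asymptotic normality and optimality in nonsmooth stochastic approximation. arXiv:2301.06632.
- Dette, H. and Graw, C. (2024). Uncertainty quantification by block bootstrap for differentially private stochastic gradient descent. arXiv:2405.12553.
- El Bantli, F. (2004). M-estimation in linear models under nonstandard conditions. *J. Statist. Plann. Inference* 121, 231–248.
- Fang, Y., Xu, J. and Yang, L. (2018). Online bootstrap confidence intervals for the stochastic gradient descent estimator. *J. Mach. Learn. Res.* 19.
- Gilbarg, D. and Trudinger, N. S. (2001). *Elliptic Partial Differential Equations of Second Order.* Springer.
- Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press.
- Kersting, G. D. (1978). A weak convergence theorem with application to the Robbins–Monro process. *Ann. Probab.* 6, 1015–1025.
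- Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* 26, 755–770.
- Lamberton, D. and Pagès, G. (2002). Recursive computation of the invariant distribution of a diffusion. *Bernoulli* 8, 367–405.
- Liu, Y. and Hu, Q. (2026). Locally private online quantile regression: estimation and inference. arXiv:2607.05312.
- Liu, Y., Hu, Q., Ding, L. and Kong, L. (2023). Online local differential private quantile inference via self-normalization. *ICML*, 21698–21714.
- Meyn, S. P. and Tweedie, R. L. (1993). Stability of Markovian processes III. *Adv. Appl. Probab.* 25, 518–548.
- Pardoux, E. and Veretennikov, A. Yu. (2001). On the Poisson equation and diffusion approximation I. *Ann. Probab.* 29, 1061–1085.
- Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30, 838–855.
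- Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 233–257.
- Samsonov, S., Sheshukova, M., Moulines, E. and Naumov, A. (2025). Statistical inference for linear stochastic approximation with Markovian noise. arXiv:2505.19102.
- Singh, R., Shukla, A. and Vats, D. (2023). On the utility of equal batch sizes for inference in stochastic gradient descent. arXiv:2303.07706.
- Wei, Z., Zhu, W., Lyu, J. and Wu, W. B. (2026). Refining covariance matrix estimation in stochastic gradient descent through bias reduction. arXiv:2604.21203.
- Zhang, J., Mao, C. and Mukherjee, D. (2026). Scaling limits of constant-stepsize SGD at flat minima. arXiv:2607.16384.
- Zhang, Y., Huo, D., Chen, Y. and Xie, Q. (2024). Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. *ACM SIGMETRICS*.

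## A Technical assumptions

Write $\Delta_i=\theta_i-\theta_\star$.

**Assumption A.1.** There are constants $K,\delta>0$ and a positive definite matrix $S$ such that the following conditions hold.

1. The iterates are adapted to a filtration $(\mathcal F_i)$, and $\theta_i\to\theta_\star$ almost surely. The $\xi_i$ are martingale differences with finite $S_i=\mathbb E[\xi_i\xi_i^T\mid\mathcal F_{i-1}]$.
2. The map $H$ is locally Lipschitz and positively homogeneous of degree $a\ge1$, with $x^TH(x)>0$ for $x\neq0$. For some $\lambda\in(0,1]$,
$$
\|R(\theta_\star+x)-H(x)\|\le K\|x\|^{a+\lambda}\qquad(\|x\|\le\delta).
$$
3. The learning rate is $\eta_i=ci^{-\gamma}(1+\log i)^{-\omega}$ with $c>0$, $\gamma\in[1/2,1)$ and $\omega\ge0$, and
$$
nh_n\to\infty,\qquad nh_n\sigma_n^{2\lambda}\to0. \tag{10}
$$
4. One of the following holds.
   - **(L)** $H(x)=Gx$ with $G$ symmetric, $S_i\to S$ in probability, and the variables $\|\xi_i\|^2\mathbb 1\{\|\Delta_{i-1}\|\le\delta\}$ are uniformly integrable.
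   - **(N)** $\lambda<a$, and there are constants $K_p$ such that, on $\{\|\Delta_{i-1}\|\le\delta\}$,
$$
\|S_i-S\|\le K\|\Delta_{i-1}\|^\lambda,\qquad \mathbb E[\|\xi_i\|^p\mid\mathcal F_{i-1}]\le K_p\quad\text{for all }p\ge2.
$$

**Remark A.1.** The first assumption of Dette and Graw restates the conditions of Polyak and Juditsky (1992, Theorem 2), on which their proofs rely. We read it with two requirements of that theorem which the restatement does not spell out. First, $\gamma(1+\lambda)>1$, which is (10) for $a=1$ and $\omega=0$; Remark C.1 shows that this cannot be omitted. Second, in the decomposition $\xi_i=\xi_i(0)+\zeta_i$, the bound on $\mathbb E[\|\zeta_i\|^2\mid\mathcal F_{i-1}]$ tends to zero as $\theta_{i-1}\to\theta_\star$.

These conditions imply Assumption A.1 in case (L). Almost sure convergence is shown in the proof of Polyak and Juditsky, and $S_i\to S$ follows by the Cauchy–Schwarz inequality. For uniform integrability, use

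$$
\|\xi_i\|^2\mathbb 1\{\|\xi_i\|>2M\}\le4\|\xi_i(0)\|^2\mathbb 1\{\|\xi_i(0)\|>M\}+4\|\zeta_i\|^2 .
$$

The conditional expectation of the right side tends to zero in probability as $i,M\to\infty$. That of the left side is bounded by a constant on $\{\|\Delta_{i-1}\|\le\delta\}$. Bounded convergence gives the claim.

## B Proofs of the results in Section 3

Put $Y_i=\Delta_i/\sigma_i$ and $N=nh_n$. The sequence $\sigma_i$ is decreasing and $\kappa<1/2$. Its explicit form gives

$$
\frac{\sigma_{i-1}}{\sigma_i}=1+O(1/i),\qquad \frac{\sigma_n}{\sigma_{\lceil nt\rceil}}\to t^\kappa,\qquad \sum_{i=1}^n\sigma_i^p\sim\frac{n\sigma_n^p}{1-p\kappa}\quad(p=1,2). \tag{11}
$$

After decreasing $\delta$, there is $c_0>0$ with $x^TR(\theta_\star+x)\ge c_0\|x\|^{1+a}$ for $\|x\|\le\delta$.

For fixed $k\ge1$ and $i\ge k$, let $\chi_i=\mathbb 1\{\|\Delta_t\|\le\delta\text{ for }k\le t\le i\}$. Let $\Omega_k$ be the event that all $\chi_i$ equal $1$. Since $\mathbb P(\Omega_k)\to1$, it suffices to prove $o_{\mathbb P}$ and $O_{\mathbb P}$ statements on each $\Omega_k$. Constants $C$ may depend on $k$.

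For a triangular array $x=(x_i)_{i\le n}$ with block sums $U_j=\sum_{i\in\mathcal B_j}x_i$, define the seminorm $[x]_l=(\sum_{j\le m}\|U_j\|^2)^{1/2}$. Then

$$
[x]_l\le\sum_i\|x_i\|,\qquad [x]_l^2\le l\sum_i\|x_i\|^2. \tag{12}
$$

We say that $x$ has *block limit* $V$ if $\sum_jU_jU_j^T\to V$ and $\max_j\|U_j\|\to0$ in probability. By the Cauchy–Schwarz inequality, adding an array with seminorm $o_{\mathbb P}(1)$ preserves this property.

Deterministic scalar or matrix weights $A_{n,i}$ have *bounded variation* if

$$
\sup_n\Big(\max_i\|A_{n,i}\|+\sum_{i<n}\|A_{n,i+1}-A_{n,i}\|\Big)<\infty .
$$

This property is preserved under products.

In case (N), a vector-valued function $\varphi$ is *admissible* if $\|\varphi(x)-\varphi(y)\|\le C(1+\|x\|+\|y\|)^q\|x-y\|$ for some $C,q$. In case (L), only $\varphi(y)=y$ is admissible. We write $\bar\varphi=\varphi-\pi(\varphi)$.

The theorems follow from five lemmas, which also hold along subsequences of $n$. The first two are proved in Section D and the others in Section C.

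**Lemma B.1.** *The diffusion (5) has a unique invariant law $\pi$, which has full support and all moments. For admissible $\varphi$ there is a $C^2$ solution $f$ of $\mathcal Lf=-\bar\varphi$ such that $f$, $\nabla f$ and $\nabla^2f$ grow at most polynomially. For each $\alpha\in(0,1)$ there are $C,q$ with*

$$
\|\nabla^2f(x)-\nabla^2f(y)\|\le C(1+\|x\|+\|y\|)^q\|x-y\|^\alpha .
$$

*In case (L), $f(y)=G^{-1}y$. The matrix $\Gamma_\varphi=\pi(\nabla fS\nabla f^T)$ is positive definite unless $u^T\varphi$ is constant for some $u\ne0$.*

**Lemma B.2.** *We have $\sup_{i>k}\mathbb E[\chi_{i-1}(\|Y_{i-1}\|^p+\|Y_i\|^p)]<\infty$ for $p=2$ in case (L), and for all $p\ge2$ in case (N).*

**Lemma B.3.** *Let $\varphi$ be admissible. Let $A_{n,i}$ have bounded variation, with $A_{n,\lceil nt\rceil}\to A(t)$ for almost every $t\in(0,1)$. Put*

$$
Z_{n,i}=\frac{\sigma_i}{nr_n}A_{n,i}\bar\varphi(Y_i),\qquad V=\int_0^1t^{2\kappa(a-1)}A(t)\Gamma_\varphi A(t)^T\,dt .
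$$

*Then $\sum_iZ_{n,i}\xrightarrow{d}N(0,V)$. Under (6), the array $(Z_{n,i})$ has block limit $V$.*

**Lemma B.4.** *Let $x$ be an array that is a function of $\theta_1,\dots,\theta_n$, with block sums $U_j$.*

*(i) If $x$ has block limit $V$, the conditional law of $\sum_j\epsilon_jU_j$ converges weakly to $N(0,V)$ in probability.*

*(ii) If this conditional convergence holds, then $\mathbb P([u^Tx]_l^2\le t)\to0$ for every vector $u$ and every $t<u^TVu$.*

**Lemma B.5.** *In case (L), let $l/n\to0$ and $l\eta_n=O(1)$, and let $u$ be a unit eigenvector of $G$. Then there is $t<u^TG^{-1}SG^{-1}u$ such that $\liminf_n\mathbb P(n^{-1}[u^T\Delta]_l^2\le t)>0$.*

### B.1 Proof of Theorem 3.1

Apply Lemma B.3 with $\varphi(y)=y$ and $A_{n,i}=I$. Positive definiteness follows from Lemma B.1. ∎

### B.2 Proof of Theorem 3.2

(a) If $\mu=0$, the array in the preceding proof is $Z_{n,i}=\Delta_i/(nr_n)$. With $\bar Z=n^{-1}\sum_iZ_{n,i}=O_{\mathbb P}(1/n)$,

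$$
r_n^{-1}\bar\theta^\star=\frac n{ml}\sum_{j=1}^m\epsilon_j\sum_{i\in\mathcal B_j}(Z_{n,i}-\bar Z),\qquad [\bar Z]_l^2=O_{\mathbb P}(l/n). \tag{13}
$$

Since $n/(ml)\to1$, Lemmas B.3 and B.4(i) give the conditional limit. For $\mu=0$, this limit is equivalent to consistency, by Theorem 3.1 and Pólya's theorem.

(b) We have $ml\ge n/2$ and $\sum_i\|\theta_i-\bar\theta\|^2\le\sum_i\|\Delta_i\|^2$. For any $l$ and $\mu$, Lemma B.2, (11) and (12) therefore give

$$
\mathbb E^\star\|\bar\theta^\star\|^2\le\frac{4l}{n^2}\sum_{i=1}^n\|\Delta_i\|^2=O_{\mathbb P}(\sigma_n^2\,l/n)=O_{\mathbb P}(r_n^2\,lh_n). \tag{14}
$$

Theorem 3.1 and (11) give

$$
(\bar\theta-\theta_\star)/\sigma_n\xrightarrow{\mathbb P}\mu':=\mu/(1-\kappa). \tag{15}
$$

Assume consistency, and put $T=\bar\theta^\star/\sigma_n-\mu'$. Then $\mathbb P^\star(\|T\|>t)\to0$ in probability for every $t>0$, and $\mathbb E^\star\|T\|^2=O_{\mathbb P}(1)$ by (14). Since $\mathbb E^\star\bar\theta^\star=0$,

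$$
\|\mu'\|=\|\mathbb E^\star T\|\le t+\big(\mathbb E^\star\|T\|^2\,\mathbb P^\star(\|T\|>t)\big)^{1/2}=t+o_{\mathbb P}(1).
$$

Hence $\mu=0$, and $r_n^{-1}\bar\theta^\star$ has the conditional limit $N(0,\Sigma)$. By (14) and Lemma B.4(ii), $lh_n$ cannot tend to zero along a subsequence.

Suppose that $l/n\not\to0$. Along a subsequence, $m$ is constant and $l/n$ converges. Apply Lemma B.3 with $\varphi(y)=y$, where $A_{n,i}$ is obtained by stacking the matrices $(\mathbb 1\{i\in\mathcal B_j\}-l/n)I$ for $j\le m$. It shows that the $m$ block sums in (13) converge jointly to a centered Gaussian vector. Such a vector, degenerate or not, lies in any neighbourhood of zero with positive probability. This contradicts Lemma B.4(ii).

(c) Here $\mu=0$ and $h_n=\eta_n$. By (a) and (b), it remains to exclude consistency when $l/n\to0$ and $l\eta_n$ is bounded along a subsequence. In that case Lemma B.5 and (13) contradict Lemma B.4(ii). ∎

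If $l/n\to0$, then (14) shows that the bootstrap quantiles are $o_{\mathbb P}(\sigma_n)$. Together with (15), this proves the last statement of Remark 3.1(c).

### B.3 Proof of Theorem 3.3

Algorithm 1 is equivariant under translation and positive scaling. We may therefore replace $\theta_i$ by $\Delta_i/\sigma_n=t_iY_i$, where $t_i=(i/n)^{-\kappa}$. Then $\theta_\star$ becomes $0$ and $r_n$ becomes $N^{-1/2}$. Put

$$
\nu=\pi(\|\cdot\|^2),\qquad z_i=t_i(Y_i-\mu),\qquad z_i'=t_i^2(\|Y_i\|^2-\nu).
$$

For fixed matrices $M_1,M_2$ with $d+1$ columns, consider the array

$$
Z_{n,i}=\sum_{s=1}^2\mathbb 1\{i\in J_s\}\frac{\sqrt N}{|J_s|}M_s\binom{z_i}{z_i'}. \tag{16}
$$

It has the form in Lemma B.3 with $\varphi(y)=(y^T,\|y\|^2)^T$. The weights are $A_{n,i}=n|J_s|^{-1}M_s\operatorname{diag}(I,t_i)$ on $J_s$, and zero elsewhere. In particular, the means $\bar z_s,\bar z_s'$ over $J_s$ are $O_{\mathbb P}(N^{-1/2})$.

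*The estimator.* Let $c_1=2^\kappa$, $c_2=1$ and $T_p=2\int_{1/2}^1t^{-p\kappa}dt$. The mean of $t_i^p$ over $J_s$ is $c_s^pT_p+O(1/n)$. Define

$$
v=(\nu T_2-\|\mu\|^2T_1^2)^{1/2},\qquad b_0=T_1\mu/v .
$$

Here $v>0$, because $\nu>\|\mu\|^2$ and $T_2\ge T_1^2$. We obtain

$$
\bar\theta_{(s)}=c_svb_0+\bar z_s+O(1/n),\qquad v_s^2=c_s^2v^2+\bar z_s'-2c_sv\,b_0^T\bar z_s+O_{\mathbb P}(1/N),
$$

and hence

$$
v_s=c_sv+\frac{\bar z_s'}{2c_sv}-b_0^T\bar z_s+O_{\mathbb P}(1/N).
$$

Thus $b-b_0$, $\hat\kappa-\kappa$ and $w_s-w_s^0$ are $O_{\mathbb P}(N^{-1/2})$, where $w_1^0=-1/(2^\kappa-1)$ and $w_2^0=1-w_1^0$.

Since $w_1v_1+w_2v_2=0$,

$$
\hat\theta=\sum_sw_s(\bar\theta_{(s)}-b_0v_s)=\sum_sw_s^0\Big\{(I+b_0b_0^T)\bar z_s-\frac{b_0}{2c_sv}\bar z_s'\Big\}+O_{\mathbb P}(1/N).
$$

So $\sqrt N\hat\theta=\sum_iZ_{n,i}+o_{\mathbb P}(1)$ for the array (16) with

$$
M_s=w_s^0\Big(I+b_0b_0^T,\ -\frac{b_0}{2c_sv}\Big). \tag{17}
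$$

Lemma B.3 gives a limit $N(0,\Sigma')$. The matrix $\Sigma'$ is positive definite, because $\Gamma_\varphi$ is positive definite by Lemma B.1 and $M_s$ has rank $d$.

*The bootstrap.* The preceding estimates show that $\hat\theta$, $\max_{n/4<i\le n}|u_i-t_i|$, $\hat\mu-\mu$ and $\hat\nu-\nu$ are all $O_{\mathbb P}(N^{-1/2})$. Moreover,

$$
\hat z_i-z_i=-\hat\theta+\mu t_i-\hat\mu u_i,\qquad 
\hat z_i'-z_i'=-2t_iY_i^T\hat\theta+\|\hat\theta\|^2+\nu t_i^2-\hat\nu u_i^2 .
$$

Both differences are $O_{\mathbb P}(N^{-1/2})(1+\|Y_i\|)$, uniformly in $n/4<i\le n$. By (12) and Lemma B.2, replacing $(\hat z_i,\hat z_i')$ by $(z_i,z_i')$ changes $(\sqrt N\psi_i)$ by an array with squared seminorm

$$
O_{\mathbb P}(1)\,\frac l{n^2}\sum_{n/4<i\le n}(1+\|Y_i\|)^2=O_{\mathbb P}(l/n).
$$

The resulting array is (16) with random matrices that converge in probability to (17). By Lemma B.3, the array (16) has seminorm $O_{\mathbb P}(1)$ when $M_1$ and $M_2$ are identity matrices, and also when one of them is zero. Replacing the random matrices by their limits therefore changes the array by $o_{\mathbb P}(1)$ in seminorm. So $(\sqrt N\psi_i)$ has block limit $\Sigma'$, and Lemma B.4(i) completes the proof. ∎

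## C Proofs of Lemmas B.3–B.5

### C.1 Proof of Lemma B.3

Put $\rho_i=\sigma_i^\lambda+(ih_i)^{-1}$. By (10),

$$
\sqrt{h_i}\,\rho_i=o(i^{-1/2}). \tag{18}
$$

We write $X_i=\mathcal O(b_i)$ if, for every $k$, the variables $\chi_{i-1}X_i/b_i$, $i>k$, are bounded in $L^1$ in case (L), and in every $L^p$ with $p<\infty$ in case (N). The following representation is proved in Section D.

**Lemma C.1.** *Let $\varphi$ be admissible and let $f$ be as in Lemma B.1. There are square integrable martingale differences $D_i$, not depending on $k$, such that for $i\ge2$*

$$
\bar\varphi(Y_i)=h_i^{-1/2}D_i-h_i^{-1}\big(f(Y_i)-f(Y_{i-1})\big)+e_i,\qquad e_i=\mathcal O(\rho_i). \tag{19}
$$

*The variables $\chi_{i-1}\|D_i\|^2$, $i>k$, are uniformly integrable. Let $Q_i=\mathbb E[D_iD_i^T\mid\mathcal F_{i-1}]$. In case (L), $\mathbb E[\chi_{i-1}\|Q_i-\Gamma_\varphi\|]\to0$. In case (N), $Q_i=(\nabla fS\nabla f^T)(Y_i)+\mathcal O(\rho_i)$.*

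For weights $W_{n,i}$ of bounded variation, summation by parts and Lemmas B.1 and B.2 give

$$
\mathbb E\Big[\mathbb 1_{\Omega_k}\Big\|\sum_{i\in J}W_{n,i}\big(f(Y_i)-f(Y_{i-1})\big)\Big\|^2\Big]\le C, \tag{20}
$$

uniformly in $n$ and in intervals $J\subset\{k+1,\dots,n\}$. In the sums below, the first $k$ terms are negligible, because their normalizing factors tend to zero.

*Step 1: a law of large numbers.* For admissible $\varphi$ and scalar weights $b_{n,i}$ of bounded variation,

$$
\frac1n\sum_{i=1}^nb_{n,i}\bar\varphi(Y_i)\xrightarrow{\mathbb P}0. \tag{21}
$$

To see this, insert (19). On $\Omega_k$ we may replace $D_i$ by $\chi_{i-1}D_i$, and the martingale term then has second moment at most $Cn^{-2}\sum_ih_i^{-1}\le C/N$. The second term is $O_{\mathbb P}(1/N)$, by (20) with weights $b_{n,i}h_n/h_i$. The third term is $O_{\mathbb P}(n^{-1}\sum_i\rho_i)=o_{\mathbb P}(1)$.

It follows that

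$$
\frac1n\sum_{i=1}^nb_{n,i}(Q_i-\Gamma_\varphi)\xrightarrow{\mathbb P}0. \tag{22}
$$

In case (N), apply (21) to the admissible function $\nabla fS\nabla f^T$. In case (L), (22) is immediate from Lemma C.1.

*Step 2: reduction to a martingale.* The weights

$$
W_{n,i}=(\sigma_n/\sigma_i)^{a-1}A_{n,i},\qquad W'_{n,i}=(\sigma_n/\sigma_i)^{2a-1}A_{n,i}
$$

have bounded variation, because the scalar factors are monotone and lie in $(0,1]$. By (19),

$$
Z_{n,i}=\frac{W_{n,i}D_i}{\sqrt n}-\frac{W'_{n,i}\big(f(Y_i)-f(Y_{i-1})\big)}{\sqrt N}+\frac{W_{n,i}\sqrt{h_i}\,e_i}{\sqrt n}.
$$

By (18), the sum of the norms of the third terms is $o_{\mathbb P}(1)$. By (20), the second terms have sum $O_{\mathbb P}(N^{-1/2})$ and squared seminorm $O_{\mathbb P}(m/N)=O_{\mathbb P}(1/(lh_n))$. It therefore suffices to prove both assertions for $n^{-1/2}W_{n,i}D_i$.

*Step 3: the normal limit.* Apply (22) entrywise, and use (11) and dominated convergence. This gives

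$$
\frac1n\sum_{i=1}^nW_{n,i}Q_iW_{n,i}^T\xrightarrow{\mathbb P}V. \tag{23}
$$

Uniform integrability gives the conditional Lindeberg condition on each $\Omega_k$, and hence in probability. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) and the Cramér–Wold device prove the first assertion.

*Step 4: the block limit.* Under (6), $ml/n\to1$, so (23) also holds for the sum over $i\le ml$.

Fix $k$ and $M$. For $i>k$, let $D_i'$ be $\chi_{i-1}D_i\mathbb 1\{\|D_i\|\le M\}$ minus its conditional expectation given $\mathcal F_{i-1}$. Put $D_i''=\chi_{i-1}D_i-D_i'$ and $Q_i'=\mathbb E[D_i'D_i'^T\mid\mathcal F_{i-1}]$. Set these quantities to zero for $i\le k$.

By uniform integrability, $\varepsilon_M=\sup_i\mathbb E\|D_i''\|^2\to0$ as $M\to\infty$. Orthogonality and the Cauchy–Schwarz inequality give

$$
\mathbb E\,[n^{-1/2}WD'']_l^2\le C\varepsilon_M,\qquad \sup_{i>k}\mathbb E\|Q_i'-\chi_{i-1}Q_i\|\le C\sqrt{\varepsilon_M}. \tag{24}
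$$

Let $U_j'$ be the block sums of $n^{-1/2}W_{n,i}D_i'$. Since $\|D_i'\|\le2M$, Burkholder's inequality gives $\mathbb E\|U_j'\|^4\le C_M(l/n)^2$. Hence $\mathbb E\max_j\|U_j'\|^4\le C_Ml/n\to0$. The matrices

$$
U_j'U_j'^T-\frac1n\sum_{i\in\mathcal B_j}W_{n,i}Q_i'W_{n,i}^T,\qquad j=1,\dots,m,
$$

are martingale differences with respect to $(\mathcal F_{jl})_j$, with second moments at most $C_M(l/n)^2$. Their sum thus tends to zero in $L^2$. Combine this with (23) and (24), and let first $n$, then $M$, and then $k$ tend to infinity. ∎

### C.2 Proof of Lemma B.4

(i) Every subsequence has a further subsequence along which the two limits defining the block limit hold almost surely. Along it, the Lindeberg sum at level $t>0$ is at most

$$
\sum_j\|U_j\|^2\ \mathbb E^\star\big[\epsilon_1^2\,\mathbb 1\{|\epsilon_1|\max_{j'}\|U_{j'}\|>t\}\big]\to0 .
$$

The Lindeberg–Feller theorem gives the claim.

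(ii) For every $M$,

$$
[u^Tx]_l^2\ge\mathbb E^\star\min\Big\{\Big(\sum_j\epsilon_ju^TU_j\Big)^2,M\Big\}.
$$

The right side converges in probability to a constant, which exceeds $t$ if $M$ is large. ∎

### C.3 Proof of Lemma B.5

Let $Gu=\Lambda u$ and $s=u^TSu$, so that $u^TG^{-1}SG^{-1}u=s/\Lambda^2$. Let $l\eta_n\le B$ and $p_0=e^{-4\Lambda B}$. Put $P_{t,i}=\prod_{r=t+1}^i(1-\Lambda\eta_r)$. Since $\eta_{i+1}^{-1}-\eta_i^{-1}\to0$,

$$
\frac{P_{t,i}}{\eta_{i+1}}-\frac{P_{t,i+1}}{\eta_{i+2}}=(\Lambda+o(1))P_{t,i}
$$

as $t\to\infty$, uniformly in $i\ge t$. Summation gives, uniformly in $L\ge1$,

$$
\eta_t\sum_{i=t}^{t+L-1}P_{t,i}\le(\Lambda^{-1}+o(1))(1-P_{t,t+L}). \tag{25}
$$

Choose $k$ so large that $\Lambda\eta_k\le1/2$, that $\mathbb P(\Omega_k^c)<p_0/8$, and that the left side of (25) is at most $2/\Lambda$ for $t\ge k$. With $\zeta_t=\chi_{t-1}u^T\xi_t$, the recursion (1) gives, on $\Omega_k$ and for $i\ge k$,

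$$
u^T\Delta_i=P_{k,i}u^T\Delta_k-\tilde x_i+\sum_{t=k+1}^i\eta_tP_{t,i}\,\mathcal O(\sigma_t^{1+\lambda}),\qquad \tilde x_i=\sum_{t=k+1}^i\eta_tP_{t,i}\zeta_t .
$$

By (10), $\sigma_t^{1+\lambda}=o(t^{-1/2})$. So (12) and (25) imply $[u^T\Delta+\tilde x]_l=o_{\mathbb P}(\sqrt n)$ on $\Omega_k$.

Put $c_{jt}=\eta_t\sum_{i\in\mathcal B_j,\,i\ge t}P_{t,i}\ge0$. Then

$$
\mathbb E[\tilde x]_l^2=\sum_{t=k+1}^n\mathbb E\zeta_t^2\sum_jc_{jt}^2\le\sum_{t=k+1}^n\mathbb E\zeta_t^2\,\Big(\max_jc_{jt}\Big)\sum_jc_{jt}.
$$

Uniform integrability gives $\limsup_t\mathbb E\zeta_t^2\le s$. Since $P_{t,i}$ decreases in $i$, (25) gives

$$
\sum_jc_{jt}\le\Lambda^{-1}+o(1),\qquad \max_jc_{jt}\le(\Lambda^{-1}+o(1))(1-P_{t,t+l}).
$$

For large $n$ and $t\ge n/2$ we have $\eta_t\le2\eta_n$, and hence $P_{t,t+l}\ge e^{-2\Lambda l\eta_t}\ge p_0$. Therefore

$$
\limsup_n n^{-1}\mathbb E[\tilde x]_l^2\le(1-p_0/2)\,s/\Lambda^2 .
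$$

By Markov's inequality, the event $\{n^{-1}[\tilde x]_l^2\le(1-p_0/4)s/\Lambda^2\}$ has probability at least $p_0/4-o(1)$. Intersecting it with $\Omega_k$ proves the lemma with the threshold $(1-p_0/8)s/\Lambda^2$. ∎

**Remark C.1.** The second condition in (10) cannot be omitted, even in the linear case. Take $d=1$, $\omega=0$, $\gamma>1/2$, $\gamma(1+\lambda)<1$ and bounded, centered, nondegenerate i.i.d. noise. Let $R(\theta_\star+x)=x+|x|^{1+\lambda}$ near $0$, extended to a strictly increasing Lipschitz function.

The proofs of Lemma B.2 and (21) do not use the second condition in (10). Dividing (1) by $\eta_i$ and summing by parts gives $\sum_{i\le n}R(\theta_i)=O_{\mathbb P}(\sqrt n)$. Hence

$$
\sum_{i\le n}\Delta_i\le-\sigma_n^{1+\lambda}\sum_{i\le n}|Y_i|^{1+\lambda}+O_{\mathbb P}(\sqrt n).
$$

Since $\sqrt n\,\sigma_n^{1+\lambda}\to\infty$, (21) shows that $\sqrt n(\bar\theta-\theta_\star)\to-\infty$ in probability.

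## D Proofs of auxiliary results

### D.1 Proof of Lemma B.1

By homogeneity, $y^TH(y)\ge c'\|y\|^{1+a}$ for some $c'>0$. For every $q\ge1$, the function $V_q(y)=(1+\|y\|^2)^q$ therefore satisfies $\mathcal LV_q\le-c_qV_q+C_q$ with $c_q>0$. So the diffusion does not explode. Being elliptic with locally Lipschitz drift, it is strong Feller and its transition laws are equivalent to Lebesgue measure. Thus compact sets are petite for its skeleton chains.

Under these conditions, Theorem 6.1 of Meyn and Tweedie (1993) gives a unique invariant law $\pi$, with $\pi(V_q)<\infty$. It also gives, for the semigroup $P_t$ and some $c''>0$,

$$
\|P_t\varphi(y)-\pi(\varphi)\|\le Ce^{-c''t}V_q(y)\qquad\text{whenever }\|\varphi\|\le V_q .
$$

The law $\pi$ is equivalent to Lebesgue measure, so it has full support.

The function $f=\int_0^\infty P_t\bar\varphi\,dt$ thus grows at most polynomially. Each $P_t\bar\varphi$ is continuous, by the Feller property and locally uniform moment bounds, so $f$ is continuous. By the Markov property, $f(\mathsf Y_t)+\int_0^t\bar\varphi(\mathsf Y_s)ds$ is a martingale.

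On any ball, the equation $\mathcal L\tilde f=-\bar\varphi$ with boundary values $f$ has a solution that is locally $C^{2,\alpha}$ and continuous up to the boundary (Gilbarg and Trudinger, 2001, Theorem 6.13). Itô's formula and optional stopping at the exit time give $\tilde f=f$. Hence $f$ is locally $C^{2,\alpha}$ and $\mathcal Lf=-\bar\varphi$.

For the derivative bounds, fix $x$ and put $r=(1+\|x\|)^{-a}$ and $f_x(z)=f(x+rz)$. Let $B_1$ and $B_2$ be the balls of radius $1$ and $2$ about the origin. On $B_2$,

$$
\tfrac12\operatorname{tr}(S\nabla^2f_x)-\nabla f_x\,rH(x+rz)=-r^2\bar\varphi(x+rz).
$$

By homogeneity, the coefficient $rH(x+rz)$ is bounded and Lipschitz on $B_2$, uniformly in $x$. The interior Schauder estimate (Gilbarg and Trudinger, 2001, Corollary 6.3) gives, with $C$ independent of $x$,

$$
\|f_x\|_{C^{2,\alpha}(B_1)}\le C\Big(\sup_{B_2}\|f_x\|+\|r^2\bar\varphi(x+r\,\cdot)\|_{C^{0,\alpha}(B_2)}\Big).
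$$

The right side grows polynomially in $\|x\|$, and undoing the scaling costs a factor of at most $r^{-2-\alpha}$. This proves the growth bounds, and the Hölder bound for $\|x-y\|<r$. For $\|x-y\|\ge r$, the Hölder bound follows from the growth bound on $\nabla^2f$.

In case (L), $P_t\varphi(y)=e^{-tG}y$, so $f(y)=G^{-1}y$. Finally, suppose that $u^T\Gamma_\varphi u=0$. Since $\pi$ has full support, $u^Tf$ is constant, and hence $u^T\bar\varphi=-\mathcal L(u^Tf)=0$. ∎

### D.2 Proof of Lemma B.2

Write $Y_i=x-z$ with $x=\Delta_{i-1}/\sigma_i$ and $z=\sqrt{h_i}(R(\theta_{i-1})+\xi_i)$. For $p\ge2$,

$$
\|x-z\|^p\le\|x\|^p-p\|x\|^{p-2}x^Tz+C\big(\|x\|^{p-2}\|z\|^2+\|z\|^p\big).
$$

On $\{\chi_{i-1}=1\}$, the vector $R(\theta_{i-1})$ is bounded and $\mathbb E[x^Tz\mid\mathcal F_{i-1}]\ge c_0h_i\|x\|^{1+a}$. So the finite numbers $E_i=\mathbb E[\chi_{i-1}\|Y_i\|^p]$ satisfy

$$
E_i\le\mathbb E\Big[\chi_{i-1}\Big(\|x\|^p-pc_0h_i\|x\|^{p-1+a}+Ch_i\|x\|^{p-2}\Big)\Big]+Ch_i .
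$$

For $p=2$ this uses only $\sup_i\mathbb E[\chi_{i-1}\|\xi_i\|^2]<\infty$, which holds in case (L).

Since $a\ge1$, we have $-pc_0t^{p-1+a}+Ct^{p-2}\le-c_0t^p+C'$ for all $t\ge0$. Also $x=(1+O(1/i))Y_{i-1}$, $\chi_{i-1}\le\chi_{i-2}$ and $1/i=o(h_i)$. Hence, for large $i$,

$$
E_i\le(1-c_0h_i)(1+C/i)E_{i-1}+Ch_i\le(1-c_0h_i/2)E_{i-1}+Ch_i .
$$

Thus $E_i\le\max(E_{i-1},2C/c_0)$ for large $i$, and $(E_i)$ is bounded. Finally, $\mathbb E[\chi_{i-1}\|Y_{i-1}\|^p]\le E_{i-1}$ for $i>k+1$, and $\chi_kY_k$ is bounded. ∎

### D.3 Proof of Lemma C.1

By (1),

$$
Y_i-Y_{i-1}=(\sigma_{i-1}/\sigma_i-1)Y_{i-1}-\sqrt{h_i}\,R(\theta_{i-1})-\sqrt{h_i}\,\xi_i .
$$

Assumption A.1(2) and Lemma B.2 give $R(\theta_{i-1})=\sigma_{i-1}^aH(Y_{i-1})+\mathcal O(\sigma_i^{a+\lambda})$. In case (L) this uses $1+\lambda\le2$. With (11) we obtain

$$
Y_i-Y_{i-1}=-\sqrt{h_i}\,\xi_i-h_iH(Y_{i-1})+\mathcal O(h_i\rho_i)=\mathcal O(\sqrt{h_i}). \tag{26}
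$$

Set $D_1=0$ and, for $i\ge2$,

$$
D_i=\mathbb 1\{\|\Delta_{i-1}\|\le\delta\}\Big(-\nabla f(Y_{i-1})\xi_i+\frac{\sqrt{h_i}}2\operatorname{tr}\big[\nabla^2f(Y_{i-1})(\xi_i\xi_i^T-S_i)\big]\Big),
$$

where the trace is taken for each coordinate of $f$. In case (L) the trace term is zero. For each $i$, the variable $Y_{i-1}$ is bounded on the indicated event, so the $D_i$ are square integrable martingale differences. We claim that

$$
f(Y_i)-f(Y_{i-1})=h_i\mathcal Lf(Y_{i-1})+\sqrt{h_i}\,D_i+\mathcal O(h_i\rho_i). \tag{27}
$$

In case (L), this is (26) multiplied by $G^{-1}$.

In case (N), expand $f$ to second order and use Lemmas B.1 and B.2 with $\alpha=\lambda/a<1$. The remainder is $\mathcal O(h_i^{1+\alpha/2})=\mathcal O(h_i\sigma_i^\lambda)$. By (26), the quadratic term equals

$$
\tfrac12h_i\operatorname{tr}\big[\nabla^2f(Y_{i-1})\xi_i\xi_i^T\big]+\mathcal O(h_i^{3/2}).
$$

Moreover, $S_i-S=\mathcal O(\sigma_i^\lambda)$ and $\sqrt{h_i}=\sigma_i^a=O(\sigma_i^\lambda)$. Inserting (26) into the linear term proves (27).

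Now use $\mathcal Lf=-\bar\varphi$ and $\varphi(Y_i)-\varphi(Y_{i-1})=\mathcal O(\sqrt{h_i})=\mathcal O(\rho_i)$. This turns (27) into (19).

It remains to verify the properties of $D_i$ and $Q_i$. In case (L), $\chi_{i-1}D_i=-\chi_{i-1}G^{-1}\xi_i$, so uniform integrability holds by assumption. The variables $\chi_{i-1}\|Q_i-\Gamma_\varphi\|$ are then uniformly integrable and tend to zero in probability, and hence in $L^1$.

In case (N), $D_i=-\nabla f(Y_{i-1})\xi_i+\mathcal O(\sqrt{h_i})=\mathcal O(1)$. This gives uniform integrability and

$$
Q_i=(\nabla fS\nabla f^T)(Y_{i-1})+\mathcal O(\sigma_i^\lambda).
$$

The function $\nabla fS\nabla f^T$ is admissible by Lemma B.1, so (26) allows us to replace $Y_{i-1}$ by $Y_i$. ∎
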